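# Scoring sufficiently: the minimax rate of the grouping loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic classifiers are often built by first selecting a score and then calibrating it. The grouping loss is the part of the Brier score that is incurred in the first step and cannot be recovered in the second. We determine how small it can be made with $n$ examples. If the posterior class probability is a non-decreasing function of one of $M$ candidate scores, $2\le M\le e^n$, the minimax grouping loss is
$$\frac{\sqrt{\log M}}{n^{5/6}}+\frac{\log M}{n}$$
up to universal constants. Nothing else is assumed about the distribution. Hence, for $\log M=o(n^{1/3})$, finding a sufficient score is strictly easier than calibrating it, for which the optimal rate is $n^{-2/3}$. Neither maximising the area under the ROC curve nor minimising the Brier score after isotonic calibration attains the optimal rate. We construct a rule that does.

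## 1 Introduction

Estimates of class probabilities are frequently produced in two steps. First a score is developed which orders the instances by the plausibility of the positive class. Then a non-decreasing calibration map turns the score into a probability. The second step can be repeated whenever new labels arrive. Information that was discarded in the first step remains lost, and its value in terms of the Brier score is the *grouping loss* (Kull and Flach, 2014).

Tasche (2021) studied this loss at population level. He pointed out that it vanishes exactly for sufficient scores and identified comonotonicity with the posterior probability as a criterion for sufficiency. He recommended choosing the training criterion with sufficiency in mind, and noted that the two-step approach is commonly regarded as easier than direct estimation. This raises two questions. Is it really easier to find a sufficient score than to estimate the posterior probability? Which criterion should be used to find one?

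We answer both questions in the minimax sense. The closest earlier results are the following:

- Any estimator of the posterior probability that factors through a score bounds the grouping loss of that score. Least squares with isotonic regression gives the order $n^{-2/3}$ in this way (Zhang, 2002; Balabdaoui, Durot and Jankowski, 2019). No argument of this kind can do better, because calibration alone costs that much.
- Ranking regret can be converted into a bound for the calibrated score, at the price of a square root (Narasimhan and Agarwal, 2013).
- The coefficients of a linear score can be estimated at the parametric rate under smoothness and non-degeneracy conditions (Sherman, 1993; Balabdaoui, Groeneboom and Hendrickx, 2019).

To our knowledge, no distribution-free bound of smaller order than $n^{-2/3}$ was available, even for two candidates. The contributions of this paper are these:

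- We construct a selection rule, free of tuning parameters, whose grouping loss is of order $\sqrt{\log M}\,n^{-5/6}+(\log M)/n$. The result extends to infinite and to misspecified classes of scores (Theorem 3.1).
- We prove a matching lower bound for all $n$ and $M$ (Theorem 3.2).
- We show that with two candidates, maximising the area under the ROC curve can incur a loss of order $n^{-1/2}$, and minimising the calibrated Brier score a loss of order $n^{-2/3}$ (Proposition 3.5).
- We show that the gain depends on some candidate being nearly sufficient (Proposition 3.6).

Section 2 describes the setting and Section 3 states the results. The selection rule is developed in Section 4, which ends with a recommendation. Section 5 concludes. The longer proofs are collected in Appendix A.

## 2 Setting the stage

### 2.1 Notation and setting

**Assumption 2.1.** The pairs $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge2$, are independent and identically distributed with values in $\mathfrak X\times\{0,1\}$, and $\eta(X)=P[Y=1\mid\sigma(X)]$. A non-empty class $\mathcal S$ of measurable functions $S:\mathfrak X\to\mathbb R$ is fixed.

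**Interpretation**

- $X$ stands for the features, $Y$ for the class, and $\eta$ for the unknown posterior probability.
- The members of $\mathcal S$ are the *candidate scores*. They may be competing rating systems, models trained on other data, or all linear combinations of given features. Ties are allowed.

For uncountable $\mathcal S$ we make the usual assumption that the suprema and selections below are measurable. We write $\mathcal G$ for the set of non-decreasing functions $g:\mathbb R\to[0,1]$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the unnormalised Euclidean norm and inner product. The letter $C$ denotes positive universal constants whose value may change from line to line.

### 2.2 Grouping loss and sufficiency

**Definition 2.2.** The *grouping loss* and the *isotonic grouping loss* of a score $S$ are
$$GL(S)=E\big[(\eta(X)-P[Y=1\mid\sigma(S(X))])^2\big],\qquad GL^\uparrow(S)=\inf_{g\in\mathcal G}E\big[(\eta(X)-g(S(X)))^2\big].$$
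We call $S$ *monotonically sufficient* if $\eta(X)=g(S(X))$ almost surely for some $g\in\mathcal G$.

Some comments on Definition 2.2:

- $GL(S)$ is the excess Brier score left after the best calibration of $S$, and $GL^\uparrow(S)$ is the excess left after the best order-preserving calibration. In particular $GL(S)\le GL^\uparrow(S)$.
- Strong comonotonicity in the sense of Proposition 3.7 of Tasche (2021) implies monotonic sufficiency. Here $g$ may have both jumps and flat parts.
- For a score $\hat S$ that depends on the sample, both losses are computed with the sample held fixed.
- Some structural assumption is unavoidable. Without one, the grouping loss can be estimated from below (Perez-Lebel et al., 2023), but sufficiency cannot in general be tested consistently (Sutherland, 2026).

### 2.3 The size of a class of scores

**Definition 2.3.** The *ranking* of $x_1,\dots,x_n$ by $S$ is the relation $\{(i,j):S(x_i)\le S(x_j)\}$. Let $N$ be the largest number of different rankings that $\mathcal S$ induces on $n$ points, and put $V=1+\log N$.

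For $M$ candidates we have $N\le M$. For the linear scores on $\mathbb R^d$ we have $N\le n^{2d}$. Indeed, the rankings correspond to the faces of an arrangement of at most $\binom n2$ hyperplanes, and $H$ hyperplanes have at most $\sum_{i\le d}2^i\binom Hi\le(1+2H)^d$ faces.

## 3 The cost of sufficiency

### 3.1 Main result

Define
$$\rho(n,v)=\frac{\sqrt v}{n^{5/6}}+\frac vn .$$

**Theorem 3.1.** *Under Assumption 2.1, let $\hat S\in\mathcal S$ be the score selected according to Definition 4.4 below. Then*
$$E[GL(\hat S)]\ \le\ E[GL^\uparrow(\hat S)]\ \le\ C\big(\varepsilon^2+\varepsilon\,n^{-1/3}\big),\qquad\text{where}\quad \varepsilon^2=\inf_{S\in\mathcal S}GL^\uparrow(S)+\frac Vn. \tag{1}$$
*In particular, if $\mathcal S$ contains a monotonically sufficient score, then $E[GL^\uparrow(\hat S)]\le C\rho(n,V)$.*

**Theorem 3.2.** *For all $n\ge2$ and $M\ge2$ there are a feature distribution and a class $\mathcal S$ of at most $M$ scores with the following property. For every possibly randomised rule that produces a score $\hat S$ from the sample, there is a posterior probability $\eta$ for which some member of $\mathcal S$ is monotonically sufficient and*
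$$E[GL^\uparrow(\hat S)]\ \ge\ C^{-1}\min\big(1,\rho(n,\log M)\big).$$
*The score $\hat S$ need not belong to $\mathcal S$. For rules with values in $\mathcal S$, the statement also holds with $GL$ in place of $GL^\uparrow$.*

**Corollary 3.3.** *Let $d\ge2$ and consider all distributions on $\mathbb R^d\times\{0,1\}$ that admit a monotonically sufficient linear score. The minimax value of $E[GL^\uparrow(\hat S)]$ lies between $C^{-1}\min(1,\rho(n,d))$ and $C\rho(n,d\log n)$.*

The proofs are in Appendices A.1 and A.2.

**Remark 3.4.** Comments on the theorems:

1. For a fixed finite number of candidates the rate is $n^{-5/6}$, with no logarithmic factor. This is the geometric mean of the parametric rate $n^{-1}$ and the calibration rate $n^{-2/3}$. The advantage over estimating $\eta$ lasts until $V$ reaches the order $n^{1/3}$.
2. The exponent can be explained as follows. A non-decreasing function has room for about $n^{1/3}$ steps that are individually just too small to be seen. Misordering one of them costs $1/n$. About $\sqrt{n^{1/3}}$ such steps can be hidden at random positions without their sum being seen either.
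3. Geometric means of this kind are typical of signal detection with a simple null hypothesis (Ingster and Suslina, 2003). The distance $n^{-5/12}$ also occurs in the local power of the isotonic goodness-of-fit test of Durot and Tocquet (2001), for one known ordering and a fully specified null hypothesis. In our problem each hypothesis contains an unknown monotone function, and the orderings are arbitrary. The error in estimating that function is of larger order than the loss to be detected.

### 3.2 Familiar selection criteria

At population level, a monotonically sufficient score both maximises the area under the ROC curve (AUC) and minimises the Brier score after isotonic calibration. The first criterion underlies the approach of Menon et al. (2012), which Section 5.3 of Tasche (2021) supports. The second amounts to maximising the discrimination component of Dimitriadis et al. (2021); see Berta et al. (2025) for a related proposal. At sample level, neither is optimal.

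**Proposition 3.5.** *For each of the following rules and all sufficiently large $n$, there are two candidates and a distribution, with one candidate monotonically sufficient, for which the stated bound holds.*

*(i) If $\hat S$ maximises the empirical AUC, with ties counted as one half, then $E[GL(\hat S)]\ge C^{-1}n^{-1/2}$.*

*(ii) If $\hat S$ minimises $\min_{g\in\mathcal G}\sum_i(Y_i-g(S(X_i)))^2$, then $E[GL(\hat S)]\ge C^{-1}n^{-2/3}$.*

The proof is in Appendix A.3.

### 3.3 Misspecification

The bound (1) is $o(n^{-2/3})$ whenever $\varepsilon^2$ is. One might hope for more, namely a constant multiple of the best loss plus a remainder of order $n^{-5/6}$. This is impossible.

**Proposition 3.6.** *Let $A\ge1$ and $0<\gamma\le1$. For all sufficiently large $n$ there are two candidates such that every rule for choosing between them satisfies, for some distribution,*
$$E[GL^\uparrow(\hat S)]\ >\ A\min_{S\in\mathcal S}GL^\uparrow(S)+n^{-2/3-\gamma}.$$

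The proof is in Appendix A.4. We do not claim that (1) is sharp at every intermediate level of misspecification.

## 4 Witnesses against sufficiency

### 4.1 Preliminaries

Fix a finite set $I$ of integers and score values $s_i$, $i\in I$. The non-decreasing functions of the score form the cone
$$\mathcal C=\{v\in\mathbb R^I: v_i\ge v_j\text{ whenever }s_i\ge s_j\}.$$
We use the following terms.

- A vector $\theta\in\mathbb R^I$ is *increasing* if $\theta_i\le\theta_j$ for all $i<j$. Later, the order of the indices will be that of a rival score.
- A pair $(i,j)$ is *discordant* if $i<j$ and $s_i\ge s_j$. A *matching* is a set of discordant pairs in which no index occurs twice.
- A *witness* is a vector $a\in\mathbb R^I$ with $\langle a,v\rangle\le0$ for all $v\in\mathcal C$.

The coordinates of a witness sum to zero because $\mathcal C$ contains the constants. If $(i,j)$ is discordant, then $\mathbf 1_{\{j\}}-\mathbf 1_{\{i\}}$ is a witness.

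A witness refutes $\theta\in\mathcal C$ if $\langle a,\theta\rangle>0$. The central observation is that, under coordinatewise constraints, the best witness can be found without knowing $\theta$.

**Lemma 4.1.** *Let $\alpha,\beta\in[0,\infty)^I$, and let $\mathcal P$ be the set of witnesses $a$ with $-\alpha\le a\le\beta$. There is one $a^*\in\mathcal P$ that maximises $\langle a,\theta\rangle$ over $\mathcal P$ for all increasing $\theta$ simultaneously. It can be found by solving one linear programme.*

*Proof.* We may assume $I=\{1,\dots,m\}$. Put $\Phi(z)=\max_{a\in\mathcal P}\langle a,z\rangle$. The infimum of $\langle a,z-v\rangle$ over $v\in\mathcal C$ equals $\langle a,z\rangle$ if $a$ is a witness, and $-\infty$ otherwise. The minimax theorem therefore gives
$$\Phi(z)=\inf_{v\in\mathcal C}\ell(z,v),\qquad \ell(z,v)=\sum_i\big[\beta_i(z_i-v_i)_++\alpha_i(v_i-z_i)_+\big].$$
Take $z=(1,2,\dots,m)$ and write $\chi_k=\mathbf 1_{\{k+1,\dots,m\}}$. If $v\in\mathcal C$, then $\mathbf 1_{\{v>t\}}\in\mathcal C$ for all $t$. Hence
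$$\ell(z,v)=\int_{\mathbb R}\ell(\mathbf 1_{\{z>t\}},\mathbf 1_{\{v>t\}})\,dt\ \ge\ \sum_{k=1}^{m-1}\Phi(\chi_k).$$
Let $a^*$ maximise $\langle a,z\rangle$ over $\mathcal P$. Its coordinates sum to zero, so
$$\sum_{k=1}^{m-1}\langle a^*,\chi_k\rangle=\langle a^*,z\rangle=\Phi(z)\ \ge\ \sum_{k=1}^{m-1}\Phi(\chi_k).$$
Since $\langle a^*,\chi_k\rangle\le\Phi(\chi_k)$ for each $k$, equality holds for each $k$. Every increasing vector is a constant plus a non-negative combination of the $\chi_k$. ∎

The decomposition of an absolute distance into threshold problems is known from monotonicity testing (Berman et al., 2014). It parallels the probing reduction of Langford and Zadrozny (2005). We now use it to build witnesses with a small Euclidean norm.

**Proposition 4.2.** *For every $p\in[0,\infty)^I$ there is a witness $a(p)$ with $\|a(p)\|\le3\|p\|$ such that, for all increasing $\theta$ and all matchings $\mathcal M$,*
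$$\langle a(p),\theta\rangle\ \ge\ \sum_{(i,j)\in\mathcal M}(p_i+p_j)(\theta_j-\theta_i). \tag{2}$$

*Proof.* For $t\ge0$ let $J_t=\{i:p_i>t\}$. Apply Lemma 4.1 with the constraints $-1\le a\le\mathbf 1_{J_t}$ to obtain $a_t^+$, and with the constraints $-\mathbf 1_{J_t}\le a\le1$ to obtain $a_t^-$. In both cases take the lexicographically first solution of the linear programme. Define
$$a(p)=\int_0^\infty(a_t^++a_t^-)\,dt .$$
The sum of $\mathbf 1_{\{j\}}-\mathbf 1_{\{i\}}$ over the pairs $(i,j)\in\mathcal M$ with $j\in J_t$ is a witness that satisfies the first set of constraints. Hence
$$\langle a_t^+,\theta\rangle\ge\sum_{(i,j)\in\mathcal M}\mathbf 1_{\{p_j>t\}}(\theta_j-\theta_i).$$
The same holds for $a_t^-$ with $p_i$ in place of $p_j$. Integration over $t$ gives (2).

The coordinates of $a_t^+$ lie in $[-1,1]$ and sum to zero, so their absolute values sum to at most $2|J_t|$. Consequently
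$$\langle a_t^+,a_{t'}^+\rangle\le2\min(|J_t|,|J_{t'}|)=2|J_t\cap J_{t'}|.$$
Integration over $t$ and $t'$ yields $\|\int a_t^+dt\|^2\le2\|p\|^2$. The same bound holds for $a_t^-$, and $2\sqrt2\le3$. ∎

The next lemma shows that matchings capture the squared distance to $\mathcal C$. It adapts a standard argument for the Hamming distance (Fischer et al., 2002).

**Lemma 4.3.** *For every increasing $\theta$ there is a matching $\mathcal M$ with*
$$\min_{v\in\mathcal C}\|\theta-v\|^2\le2\sum_{(i,j)\in\mathcal M}(\theta_j-\theta_i)^2 .$$

*Proof.* Build $\mathcal M$ greedily, always adding a discordant pair of unused indices with the largest gap $\theta_j-\theta_i$. Let $d_i$ be the gap of the pair containing $i$, and $d_i=0$ if $i$ remains unused. Every discordant pair then satisfies $\theta_j-\theta_i\le\max(d_i,d_j)$. Since $\theta$ is increasing, it follows that $\theta_j-d_j\le\theta_i+d_i$ whenever $s_j\le s_i$.

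Put $v_i=\max\{\theta_j-d_j:s_j\le s_i\}$. Then $v\in\mathcal C$ and $|v_i-\theta_i|\le d_i$ for all $i$. Summing the squares proves the claim. ∎

### 4.2 The selection rule

By (2) and Lemma 4.3, we need weights with $p_i+p_j\ge\theta_j-\theta_i$, at least on average over a matching. We obtain them from pilot estimates that are deliberately biased upwards and downwards. Put
$$\delta=n^{-1/3},\qquad \mathcal K=\{1,2,4,\dots\}\cap[1,n^{2/3}],\qquad b_k=n^{1/6}k^{-3/4}.$$

**Definition 4.4.** For a candidate $S\in\mathcal S$, a rival $S'\in\mathcal S$ and a fold $f\in\{0,1,2\}$, define a statistic $Z_f(S,S')$ as follows.

1. Renumber the sample so that $S'(X_1)\le\dots\le S'(X_n)$, breaking ties by the original index. Put $Y_i=0$ for $i\le0$ and $Y_i=1$ for $i>n$. The integers $i\equiv f\pmod 3$ are the *pilot indices*. The remaining indices in $\{1,\dots,n\}$ form the set $I_f$.
2. For a sequence $z$ and $j\in I_f$, let $A_k^+z(j)$ be the mean of $z$ over the first $k$ pilot indices above $j$. Let $A_k^-z(j)$ be its mean over the last $k$ pilot indices below $j$. Put
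$$u_j=\min_{k\in\mathcal K}\big(A_k^+Y(j)+b_k\big)+\delta,\qquad l_j=\max_{k\in\mathcal K}\big(A_k^-Y(j)-b_k\big)-\delta .$$
3. Use Section 4.1 with $I=I_f$ and $s_i=S(X_i)$. Let $\bar u$ be the isotonic regression of $u$ on $S$, that is, its projection onto $\mathcal C$. Put $p_i=|u_i-\bar u_i|+|u_i-l_i|$ and $a=a(p)$.
4. Put $Z_f(S,S')=\sum_{i\in I_f}a_iY_i/\|a\|$, with $0/0=0$.

The *evidence against* $S$ is
$$T(S)=\max_{S'\in\mathcal S}\ \max_f\ Z_f(S,S')_+ ,$$
and $\hat S$ is a minimiser of $T$ over $\mathcal S$.

Each statistic depends on the two scores only through their rankings of the sample. It requires one isotonic regression and at most $2n$ linear programmes. For $M$ candidates the running time is therefore polynomial in $n$ and $M$.

**Remark 4.5.** Comments on Definition 4.4:

1. The witness depends only on the features and on the labels at the pilot indices. Hoeffding's inequality therefore shows that a monotonically sufficient $S$ satisfies
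$$P\Big[T(S)>\sqrt{\tfrac12\log(3N/\alpha)}\Big]\le\alpha,\qquad 0<\alpha<1 .$$
Thus $T$ also provides a finite-sample test of monotonic sufficiency.
2. Suppose that the rival is monotonically sufficient. Then all terms on the right-hand side of (2) are non-negative for the true posterior probability. Overestimated weights add variance but no negative bias. This is why the pilot error $n^{-1/3}$ enters (1) only through its product with $\varepsilon$.
3. Several ingredients are borrowed. The pilot estimates resemble confidence bands for monotone functions (Dümbgen, 2003), although we do not need simultaneous coverage. Learning a test direction on part of the data goes back at least to Cox (1975); see also Lundborg et al. (2024). Selection by pairwise tests follows Birgé (2006).

### 4.3 Recommendation

The distinction between selecting and calibrating matters most when a score is developed once and recalibrated later, on more data or on another population.

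Suppose that the target feature distribution has a density at most $B$ with respect to the development distribution. Suppose also that the target posterior probability is $\varphi\circ\eta$, where $\varphi$ is non-decreasing and $L$-Lipschitz. This is a quantitative version of covariate shift with posterior drift (Scott, 2019), and it includes prior probability shift. Replacing $g$ by $\varphi\circ g$ in Definition 2.2 gives
$$GL^\uparrow_{\rm target}(S)\le BL^2\,GL^\uparrow(S).$$
Theorem 3.1 therefore carries over to the target population.

Consider a fixed finite class with a monotonically sufficient member. An isotonic grouping loss of at most $t$ then requires a development sample of order $t^{-6/5}$. Calibrating to the same accuracy requires a sample of order $t^{-3/2}$, but for these examples only the selected score and the label have to be recorded. In this situation, we recommend comparing the candidates by the evidence against their sufficiency. This advice rests on worst-case rates; we have not optimised the constants.

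## 5 Conclusions

We have determined, up to universal constants, the minimax grouping loss for selection from finitely many scores of which one is monotonically sufficient. For classes of moderate size it is of order $\sqrt{\log M}\,n^{-5/6}$. For linear scores the corresponding result holds up to a logarithmic factor.

Finding a sufficient score is thus provably easier than estimating the posterior probability, although it is not a parametric problem. The gain is not realised by the AUC or by the calibrated Brier score. It comes from a property of comonotonicity: the same witness against a score is optimal for all posterior probabilities that share one ordering.

## A Proofs

### A.1 Proof of Theorem 3.1

Besides Hoeffding's inequality, we use two published results.

- For $z\in\ell^2(\mathbb Z)$, the sequence $j\mapsto\sup_{m\ge1}m^{-1}\sum_{i=1}^m|z_{j+i}|$ has norm at most $2\|z\|$ (Hardy and Littlewood, 1930).
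- A convex $L$-Lipschitz function $F$ of independent $[0,1]$-valued variables satisfies $P[F>E[F]+t]\le e^{-t^2/(2L^2)}$ (Boucheron et al., 2013, Theorem 6.10).

Fix any $S^*\in\mathcal S$ and $g^*\in\mathcal G$, and put $\vartheta=g^*\circ S^*$. Since $\hat S$ does not depend on this choice, it suffices to prove (1) with
$$\varepsilon^2=E[(\eta(X)-\vartheta(X))^2]+V/n .$$

In Steps 1 to 3 we condition on the features. Number the sample as prescribed for the rival $S^*$ and write
$$Y=\theta+e+\xi,\qquad\theta_i=\vartheta(X_i),\quad e_i=\eta(X_i)-\theta_i,\quad \xi_i=Y_i-\eta(X_i).$$
Outside $\{1,\dots,n\}$ put $\theta_i=Y_i$ and $e_i=\xi_i=0$. Then $\theta$ is increasing on $\mathbb Z$, and the $\xi_i$ are independent and centred. For $S\in\mathcal S$ define
$$r(S)^2=\min_{g\in\mathcal G}\sum_{i=1}^n\big(\theta_i-g(S(X_i))\big)^2 .$$
Clipping to $[0,1]$ shows that $r(S)$ is the distance from $\theta$ to the cone $\mathcal C$ of $S$ on $\{1,\dots,n\}$.

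**Step 1: the pilot estimates.** Fix a fold $f$ and let $u,l$ be the estimates for the rival $S^*$. For $j\in I_f$ put
$$H^\pm z(j)=\max_{k\in\mathcal K}|A_k^\pm z(j)|,\qquad R_j^\pm=\max_{k\in\mathcal K}\big(|A_k^\pm\xi(j)|-b_k\big)_+ .$$
The $k$ indices involved lie on one side of $j$, within distance $3k$. The maximal inequality therefore gives
$$\|H^\pm z\|\le6\|z\|. \tag{3}$$

Write $x_k=k\delta^2\in(0,1]$, so that $kb_k^2=x_k^{-1/2}$. By Hoeffding's inequality,
$$E\big[(|A_k^\pm\xi(j)|-b_k)_+^2\big]\le\int_0^\infty4t\,e^{-2k(b_k^2+t^2)}dt=\delta^2x_k^{-1}e^{-2/\sqrt{x_k}}\le\tfrac12\delta^2x_k .$$
The last step uses $t^4e^{-2t}\le16e^{-4}<\frac12$. Since $\sum_{k\in\mathcal K}x_k\le2$, we obtain
$$E[(R_j^\pm)^2]\le\delta^2,\qquad E[R_j^\pm]\le\delta. \tag{4}$$

We have $\theta_j\le A_k^+\theta(j)\le\theta_{j+3k}$ and $\theta_{j-3k}\le A_k^-\theta(j)\le\theta_j$. This gives the one-sided bounds
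$$u_j\ge\theta_j-H^+e(j)-R_j^++\delta,\qquad l_j\le\theta_j+H^-e(j)+R_j^--\delta. \tag{5}$$
It also gives
$$|u_j-\theta_j|\le B_j+H^+e(j)+R_j^++\delta,\qquad B_j=\min_{k\in\mathcal K}(\theta_{j+3k}-\theta_j+2b_k). \tag{6}$$

To bound $B_j$, let $k(j)$ be the largest $k\in\mathcal K$ with $\theta_{j+3k}-\theta_j\le b_k$. It exists because $b_1\ge1$, and $B_j\le3b_{k(j)}$. Let $k^*=\max\mathcal K$. If $k(j)=k<k^*$, then $\theta_{j+6k}-\theta_j>b_{2k}\ge b_k/2$. As $\sum_j(\theta_{j+6k}-\theta_j)\le6k$, this happens for at most $12k/b_k$ indices $j$.

Using $b_{k^*}\le2\delta$ and $kb_k=n\delta^2x_k^{1/4}$, we conclude that
$$\sum_jB_j^2\ \le\ 9nb_{k^*}^2+108\sum_{k\in\mathcal K}kb_k\ \le\ Cn\delta^2 .$$
The estimate $l$ is treated symmetrically. Let $Q=\max_f(2\|u-\theta\|+\|l-\theta\|)$, with norms taken over $I_f$. By (3), (4) and (6),
$$E[Q^2]\le C(n\delta^2+\|e\|^2). \tag{7}$$
Note that $Q$ does not depend on the candidate under test.

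**Step 2: the signal.** Fix $S\in\mathcal S$ and apply Lemma 4.3 on $\{1,\dots,n\}$. Each pair of indices is contained in at least one of the three sets $I_f$. Hence there are a fold $f$ and a matching $\mathcal M$ within $I_f$ such that
$$r(S)^2\le6\mu^2,\qquad\text{where}\quad\mu^2=\sum_{(i,j)\in\mathcal M}(\theta_j-\theta_i)^2 .$$
We choose them as functions of $\theta$ and of the ranking by $S$, so they do not depend on the labels. Put
$$F_S=\mu^{-1}\sum_{(i,j)\in\mathcal M}(\theta_j-\theta_i)(R_j^++R_i^-),$$
with $F_S=0$ if $\mu=0$.

The variable $F_S$ is a convex function of the labels. If $\xi$ is replaced by $\xi'$, then $R_j^\pm$ changes by at most $H^\pm(\xi-\xi')(j)$. By (3) and the Cauchy–Schwarz inequality, $F_S$ is therefore $12$-Lipschitz. There are at most $N$ different variables $F_S$, so concentration and a union bound give
$$E[W^2]\le CV,\qquad W=\max_{S\in\mathcal S}\,(F_S-E[F_S])_+ . \tag{8}$$

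Let $\bar u$, $p$ and $a$ be the vectors used for $Z_f(S,S^*)$. A discordant pair has $\bar u_i\ge\bar u_j$, and so
$$u_j-l_i\le(u_j-\bar u_j)+(\bar u_i-u_i)+(u_i-l_i)\le p_i+p_j .$$
By (4), $\mu E[F_S]\le2\delta\sum_{\mathcal M}(\theta_j-\theta_i)$. Combining these facts with (2), (5) and (3), we find
$$\langle a,\theta\rangle\ \ge\ \sum_{(i,j)\in\mathcal M}(\theta_j-\theta_i)(u_j-l_i)\ \ge\ \mu^2-12\mu\|e\|-\mu W. \tag{9}$$
Moreover $\|u-\bar u\|\le\|u-\theta\|+r(S)$. Hence
$$\|a\|\le3\|p\|\le3\big(r(S)+Q\big)\le3\big(\sqrt6\,\mu+Q\big). \tag{10}$$

**Step 3: the loss on the sample.** Let $\zeta$ be the maximum of $|\langle a,\xi\rangle|/\|a\|$ over the at most $3N^2$ witnesses computed in Definition 4.4. Each witness is independent of the labels on its own set $I_f$. Hoeffding's inequality, applied conditionally, and a union bound give
$$E[\zeta^2]\le CV. \tag{11}$$

For the witness of Step 2 we have
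$$\langle a,\theta\rangle=\langle a,Y-e-\xi\rangle\le\big(T(S)+\|e\|+\zeta\big)\|a\| .$$
Put $\Lambda_S=T(S)+\|e\|+\zeta+W$. Then (9) and (10) imply $\mu^2\le20\Lambda_S\mu+3\Lambda_SQ$. It follows that, simultaneously for all $S\in\mathcal S$,
$$r(S)^2\le C\big(\Lambda_S^2+\Lambda_SQ\big). \tag{12}$$

Every witness against $S^*$ satisfies $\langle a,\theta\rangle\le0$, whatever the rival. Hence
$$T(\hat S)\le T(S^*)\le\|e\|+\zeta .$$
Now take expectations over the features as well. By (8) and (11), $E[\Lambda_{\hat S}^2]\le Cn\varepsilon^2$. By (7), $E[Q^2]\le Cn(\delta^2+\varepsilon^2)$. Applying the Cauchy–Schwarz inequality to (12) yields
$$E[r(\hat S)^2]/n\le C(\varepsilon^2+\varepsilon\delta). \tag{13}$$

**Step 4: from the sample to the population.** Write $P\psi$ and $P_n\psi$ for the population mean and the sample mean of a function $\psi$ of the features. Let $\mathcal F$ be a class of $[0,1]$-valued functions with at most $N'$ different restrictions to any $n$ points. We use the offset form of symmetrisation (compare Liang et al., 2015). With an independent copy $P_n'$ of $P_n$ and independent random signs $\sigma_i$,
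$$\begin{aligned}E\sup_{\psi\in\mathcal F}(P\psi-3P_n\psi)&\le E\sup_{\psi\in\mathcal F}\big(2(P_n'-P_n)\psi-(P_n'+P_n)\psi\big)\\&\le\frac4n\,E\sup_{\psi\in\mathcal F}\sum_i(\sigma_i-\tfrac12)\psi(X_i)\ \le\ \frac{4\log N'}n .\end{aligned} \tag{14}$$
The last inequality holds because $E[e^{(\sigma_i-1/2)x}]\le e^{x^2/2-x/2}\le1$ for $x\in[0,1]$.

Next we use the identity that underlies Brier curves (compare Tasche, 2021, Proposition 4.1). For $g\in\mathcal G$,
$$(\vartheta-g\circ S)^2=2\int_0^1|\vartheta-t|\,\big|\mathbf 1_{\{g\circ S>t\}}-\mathbf 1_{\{\vartheta>t\}}\big|\,dt .$$
For fixed $t$, as $g$ and $S$ vary, the integrand has at most $(n+1)N$ restrictions to $n$ points. Applying (14) for each $t$ gives
$$E\sup_{S,g}\big(P(\vartheta-g\circ S)^2-3P_n(\vartheta-g\circ S)^2\big)\le\frac{8\log((n+1)N)}n .$$
Since $GL^\uparrow(\hat S)\le2P(\eta-\vartheta)^2+2\inf_gP(\vartheta-g\circ\hat S)^2$, we arrive at
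$$E[GL^\uparrow(\hat S)]\le2\varepsilon^2+\frac{6E[r(\hat S)^2]}n+\frac{16\log((n+1)N)}n .$$
Finally, $\log(n+1)/n\le Cn^{-5/6}\le C\varepsilon\delta$. Together with (13), this proves (1). ∎

### A.2 Proof of Theorem 3.2 and Corollary 3.3

We combine the method of Assouad (1983) with a second-moment calculation for sparse mixtures (Ingster and Suslina, 2003).

**The model.** Let $D=\min(\lfloor\log_2M\rfloor,n)$. The features $(c,x_1,x_2)$ are uniform on $\{1,\dots,K\}\times\{-1,1\}^2$. The *cells* $c$ are divided into $D$ groups of equal size. For $\tau\in\{1,2\}^D$, let $\tau(c)$ be the entry belonging to the group of $c$. For $z\in\{0,1\}^K$ define
$$S_\tau=o_c+x_{\tau(c)},\qquad\eta_{\tau,z}=\beta_c+h\,z_c\,x_{\tau(c)} .$$
The class $\mathcal S$ consists of the $2^D$ scores $S_\tau$. As a prior distribution, take $\tau$ uniform and, independently, the $z_c$ independent with $P[z_c=1]=q=\sqrt{D/K}$. The remaining parameters are chosen as follows.

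- **Case 1: $D\le n^{1/3}$.** Let $K$ be the least multiple of $D$ with $K\ge2n^{1/3}$, so that $K\le3n^{1/3}$. Put
$$o_c=4c,\qquad\beta_c=\frac14+\frac{2c-1}{4K},\qquad h=\frac1{4K}. \tag{15}$$
- **Case 2: $D>n^{1/3}$.** Let $K=D$, so that all $z_c=1$. Put $o_c=0$, $\beta_c=\frac12$ and $h^2=D/(128n)$.

In both cases $\eta_{\tau,z}$ takes values in $[\frac14,\frac34]$ and is a non-decreasing function of $S_\tau$. In both cases also
$$\lambda:=\frac{16nh^2}{3K}\le\frac1{24}.$$

**The loss.** Each cell has two points with $x_1\ne x_2$. Say that a score *errs in $c$* unless it ranks the one with $x_{\tau(c)}=1$ strictly above the other. If $S$ errs in $c$ and $z_c=1$, the squared errors of any $g\circ S$ at these two points sum to at least $2h^2$. Each point has probability $1/(4K)$, so
$$GL^\uparrow(S)\ge\frac{h^2}{2K}\,\#\{c:z_c=1,\ S\text{ errs in }c\}. \tag{16}$$

For $S=S_{\tau'}$, which errs exactly where $\tau'(c)\neq\tau(c)$, the bound (16) also holds for $GL$. In Case 1 each counted cell contributes $h^2/K$ to $GL(S)$. In Case 2, if $S$ errs in a fraction $\phi$ of the cells, then $GL(S)=h^2(1-(1-\phi)^2)\ge h^2\phi$.

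**The probability of an error.** Fix $c$. Condition on $z_c=1$ and on all parameters outside the group $G$ of $c$. Let $P_1$ and $P_2$ be the resulting laws of the sample given $\tau(c)=1$ and $\tau(c)=2$. Let $P_0$ be its law when $z$ is set to zero throughout $G$. With $z'$ a conditionally independent copy of $z$, we have for $j=1,2$
$$\begin{aligned}1+\chi^2(P_j,P_0)&=E\Big[\Big(1+\sum_{c'\in G}\frac{h^2z_{c'}z'_{c'}}{K\beta_{c'}(1-\beta_{c'})}\Big)^n\Big]\le E\Big[\exp\Big(\lambda\sum_{c'\in G}z_{c'}z'_{c'}\Big)\Big]\\&\le e^\lambda\big(1+q^2(e^\lambda-1)\big)^{K/D}\le\exp(\lambda+e^\lambda-1)\le\tfrac54 .\end{aligned}$$
Thus $P_1$ and $P_2$ are each within total variation distance $\frac14$ of $P_0$, and within $\frac12$ of each other.

Every score errs in $c$ for at least one value of $\tau(c)$. Hence any rule errs in $c$ with probability at least $\frac14$, given $z_c=1$. By (16), its prior mean loss is at least $qh^2/8$. This is at least $C^{-1}\sqrt D\,n^{-5/6}$ in Case 1 and at least $C^{-1}D/n$ in Case 2. In each case this is the larger term of $\rho(n,D)$, which proves Theorem 3.2.

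**Linear scores.** For Corollary 3.3 take $D=\min(\lfloor d/2\rfloor,n)$. Represent the features by the $2D$ coordinates $\mathbf 1_{\{c\in G\}}(o_c+x_j)$, one for each group $G$ and each $j\in\{1,2\}$, padded with zeros. Then every $S_\tau$ is linear, and the lower bound follows. The upper bound follows from Theorem 3.1 and $N\le n^{2d}$. ∎

The same model recovers the classical lower bound for calibration. With (15), $K=\lceil2n^{1/3}\rceil$ and $\tau$ known, Assouad's method applied to $z$ shows that the minimax mean squared error for $\eta$ is at least of order $h^2$, that is, of order $n^{-2/3}$.

### A.3 Proof of Proposition 3.5

In both constructions, with probability tending to one, all points of the feature space are observed $1+o(1)$ times their expected number of times, uniformly. We condition on such features.

**Part (i).** Take the features of Appendix A.2 with $K=\lceil6\sqrt n\rceil$, and the candidates $S_j=4c+x_j$ for $j=1,2$. Let $\eta=(1+x_1)/4$ in cell $1$ and $\eta=\frac12$ elsewhere. Then $S_1$ is monotonically sufficient and $GL(S_2)=1/(16K)$.

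Both classes occur with probability tending to one. In that case the empirical AUC of $S$ is an increasing affine function of $\sum_{i,i'}Y_i\operatorname{sign}(S(X_i)-S(X_{i'}))$, with coefficients that do not depend on $S$. The difference between these sums for $S_1$ and $S_2$ is
$$\sum_iY_id_i,\qquad d_i=n_c(w_i-\bar w_c).$$
Here $c$ is the cell of $X_i$, $n_c$ is its count, $w_i$ is the value of $(x_1-x_2)/2$ at $X_i$, and $\bar w_c$ is the cell mean of the $w_i$. The $d_i$ sum to zero in each cell.

Cell $1$ contributes at most $n_1^2\le(1+o(1))\,n^{3/2}/(6K)$. The other cells contribute $\frac12\sum(2Y_i-1)d_i$, where the $2Y_i-1$ are independent random signs. Over these cells,
$$s^2:=\sum d_i^2=(1+o(1))\,\frac{n^3}{2K^2}.$$
By the Paley–Zygmund inequality and symmetry, their contribution is at most $-s/4$ with probability at least $3/32$. Since $4\sqrt2<6$, the total is then negative for large $n$, and $S_2$ is selected. Hence $E[GL(\hat S)]\ge(\frac3{32}-o(1))/(16K)$.

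**Part (ii).** The universal constants $R$, $L=64R^2$ and $\gamma\le\frac12$ are fixed below. Put $K=\lfloor(n/L)^{1/3}\rfloor$. The features are $(c,j)$, where $c$ is uniform on $\{1,\dots,K\}$. Independently, $j=0$ with probability $\gamma$, and $j=1,2$ with probability $(1-\gamma)/2$ each. Let $\eta=\beta_c$ as in (15), and define
$$S_1=c,\qquad S_2=\begin{cases}2c+j,&j=1,2,\\2c+3,&j=0.\end{cases}$$
Then $S_1$ is monotonically sufficient. The score $S_2$ ties $(c,0)$ with $(c+1,1)$, so
$$GL(S_2)=\frac{K-1}K\cdot\frac{\gamma(1-\gamma)}{1+\gamma}\cdot\frac1{4K^2},$$
which is of order $n^{-2/3}$. It remains to show that $S_2$ is selected with probability at least $\frac12$.

Write $\xi=Y-\eta$. The *gain* of a fitted vector $v$ is
$$\|\xi\|^2-\|Y-v\|^2=2\langle\xi,v-\eta\rangle-\|v-\eta\|^2 .$$
Put $\sigma_c^2=\beta_c(1-\beta_c)\in[\frac3{16},\frac14]$. No function of $S_1$ gains more than the vector of cell means. By Chebyshev's inequality, that gain is $\sum_c\sigma_c^2+o_P(K)$.

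For $S_2$ we exhibit a better fit. Let $\nu=n(1-\gamma)/(2K)$. Let $U_c\in\mathbb R^2$ consist of the sums of the $\xi_i$ at $(c,1)$ and at $(c,2)$, divided by $\sqrt\nu$. Let $\bar U_c$ be the projection of $U_c$ onto the half-disc $\{t\in\mathbb R^2:t_1\le t_2,\ \|t\|\le R\}$.

Fit the two coordinates of $\beta_c+\bar U_c/\sqrt\nu$ at $(c,1)$ and $(c,2)$. At $(c,0)$ use the value fitted at $(c+1,1)$, or the value fitted at $(K,2)$ if $c=K$. Since $R/\sqrt\nu\le1/(4K)$, this fit is a non-decreasing function of $S_2$.

The points with $j\ne0$ contribute $\sum_c\phi_R(U_c)+o(K)$ to the gain, where $\phi_R(U)$ is the maximum of $2\langle U,t\rangle-\|t\|^2$ over the half-disc. The function $\phi_R$ is $2R$-Lipschitz. As $R\to\infty$, it increases to the squared norm of the projection onto a half-plane, whose mean under $\mathcal N(0,\sigma^2I_2)$ is $\frac32\sigma^2$.

Fix $R$ so that the mean of $\phi_R$ under this law is at least $1.4\sigma^2$ for all $\sigma\le\frac12$. The central limit theorem, which holds uniformly in $c$, and Chebyshev's inequality show that these points gain at least $1.4\sum_c\sigma_c^2-o_P(K)$.

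At the points with $j=0$ we have $|v-\eta|\le1/K$. Their contribution therefore has mean absolute value at most $(1+o(1))K(\sqrt{L\gamma}+L\gamma)$. Fix $\gamma$ so that this is at most $K/100$. By Markov's inequality, the contribution exceeds $-0.05K$ with probability at least $0.8$. Since $0.4\sum_c\sigma_c^2\ge0.075K$, the score $S_2$ is selected with probability at least $0.8-o(1)$. ∎

### A.4 Proof of Proposition 3.6

We use priors with matching moments, as in Lepski et al. (1999). Fix an integer $J>1/\gamma$.

**The prior.** We construct a random variable $z$ in $[-1,1]$ with
$$E[z^{2j-1}]=0\quad(1\le j\le J),\qquad E[z_+^2]>4A\,E[z_-^2]. \tag{17}$$
Write $\delta_t$ for the unit mass at $t$. For large $R$, consider the signed measure
$$\delta_1-R\,\delta_{1/R}+\sum_{i=1}^Jw_i\,\delta_{iR}.$$
Choose the $w_i$ so that its first $J$ odd moments vanish. The first two terms together have first moment zero and bounded higher moments. The resulting Vandermonde system therefore gives $w_i=O(R^{-3})$.

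The positive part of the measure thus has second moment at least $1$, and the negative part has second moment $O(1/R)$. Reflect the negative part to the negative axis and add it to the positive part. After normalising and rescaling to $[-1,1]$, this law satisfies (17) for large $R$.

**The model.** Let $K=\lceil n^{(1+\gamma)/3}\rceil$, and take $\beta_c$ and $h$ from (15). The features $(c,x)$ are uniform on $\{1,\dots,K\}\times\{-1,1\}$, and the candidates are $S_\pm=4c\pm x$. Under prior $\pm$, let $\eta=\beta_c\pm hz_cx$, where the $z_c$ are independent copies of $z$. Under prior $+$,
$$GL^\uparrow(S_+)=\frac{h^2}K\sum_c(z_c)_-^2,\qquad GL^\uparrow(S_-)=\frac{h^2}K\sum_c(z_c)_+^2 . \tag{18}$$
Under prior $-$ the two losses are exchanged.

**Indistinguishability.** Given the features, the cells are independent. In a cell with $n_c$ observations, the likelihood ratio with respect to $\eta=\beta_c$ is $\prod_i(1\pm z_cU_i)$. Under the reference law the $U_i$ are independent and centred, with variance at most $16h^2/3$.

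Expand the product and use (17). The two mixture likelihood ratios have squared $L^2$-distance at most
$$4\sum_{j>2J}\binom{n_c}j\Big(\frac{16h^2}3\Big)^j .$$
We have $E\binom{n_c}j\le(n/K)^j/j!$. The mean of this bound is therefore at most $4\lambda^{2J}$, where $\lambda=16nh^2/(3K)\le n^{-\gamma}$. Summing over the cells, the two laws of the sample have total variation distance at most $K\lambda^J$, which tends to zero.

Consequently, any rule selects $S_-$ under prior $+$, or $S_+$ under prior $-$, with probability at least $\frac12-o(1)$. By (18), the law of large numbers and (17), the mean of $GL^\uparrow(\hat S)-A\min_SGL^\uparrow(S)$ under that prior is at least
$$h^2\big(\tfrac14E[z_+^2]-o(1)\big).$$
Since $h^2$ is of order $n^{-2/3-2\gamma/3}$, this exceeds $n^{-2/3-\gamma}$ for large $n$. ∎
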